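# When Curvature Is Needed: Convex and Quasiconvex Łojasiewicz Functions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which smooth functions with a unique minimizer become convex or quasiconvex under a Hadamard metric, and whether a smooth change of variables would do as well. For coercive functions with one critical point and the Łojasiewicz property, we reduce the existence of such a metric to a local condition on a polynomial metric of bounded degree. For polynomials in this class with rational coefficients, the question is therefore decidable. Next we prove that a smooth convex function on a Hadamard manifold, with a unique minimizer and Łojasiewicz exponent below $5/6$, is an ordinary convex function in other coordinates. This bound is sharp: we give a polynomial in five variables, with exponent $5/6$, which is convex for a Hadamard metric and is not even quasiconvex in any smooth chart around its minimizer. Polynomials with these last two properties exist for every Hadamard manifold of dimension at least three and nonconstant curvature, and for no other Hadamard manifold. Finally, without the Łojasiewicz property, all smooth convex functions with a unique minimizer are convex in some chart if and only if the manifold is flat.

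**Keywords:** Hadamard Manifolds, Geodesic Convexity, Hidden Convexity, Quasiconvex Functions, Łojasiewicz Property, Proximal Point Methods.

## 1 Introduction

Consider the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is smooth and nonconvex. Suppose that $\mathbb R^n$ carries a Hadamard metric, that is, a complete metric of nonpositive sectional curvature, for which $f$ is convex or quasiconvex. If $d$ is its distance, one can apply the proximal point method

$$x^k\in\arg\min\{f(x)+(\lambda_k/2)d^2(x,x^{k-1}):x\in\mathbb R^n\}.\tag{1.2}$$

Its convergence was proved by Ferreira and Oliveira [7] for convex functions, and by Papa Quiroz and Oliveira [12] for quasiconvex functions and, when the iterates are bounded, for Łojasiewicz functions.

A principal motivation in [12] is that a good choice of metric brings nonconvex problems into the first two classes. This raises two questions. *For which functions does such a metric exist? And does it ever achieve more than a change of variables?* A change of variables is the same thing as a flat metric, and is the subject of the theory of hidden convexity [6]. The metrics used in [12] on $\mathbb R^n$, the orthant and the hypercube are all flat.

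The first question was studied by Rapcsák and Csendes [13], Udrişte [15] and da Cruz Neto et al. [4]. It is raised again by Vishnoi [16, Section 5.4] and is Problem 1.1 of Wang and Ye [17], who give necessary conditions, sufficient conditions, and answers for special families of polynomials, mainly for affine connections.

The closest work to ours is that of Boumal, Criscitiello and Rebjock [3]. They prove that a smooth, globally Polyak–Łojasiewicz function with one minimizer is a quadratic in suitable coordinates. Thus curvature is not needed at Łojasiewicz exponent $1/2$. They also show that the topology of a nonisolated optimal set can exclude complete flat metrics. With a single minimizer, that obstruction is absent.

In this paper we answer both questions for smooth Łojasiewicz functions with a single minimizer, however degenerate. The main results are the following.

**a.** For a coercive Łojasiewicz function with one critical point, the existence of a Hadamard metric making it convex, or quasiconvex, is equivalent to a local condition on a polynomial metric of bounded degree (Theorem 3.1). For such polynomials with rational coefficients it is decidable (Corollary 3.1).

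**b.** A smooth convex function on a Hadamard manifold with a unique minimizer and exponent $\theta<5/6$ is convex after a global change of variables (Theorem 4.1). At $\theta=5/6$ this fails, even locally and even for quasiconvexity, for an explicit polynomial in five variables (Theorem 4.2).

**c.** A Hadamard manifold convexifies some polynomial with a unique minimizer that is quasiconvex in no chart if and only if it has dimension at least three and nonconstant curvature (Theorem 5.1). In dimension at least six, some such polynomials cannot be made quasiconvex by any locally symmetric metric (Corollary 5.1).

**d.** If the Łojasiewicz property is dropped, every nonflat Hadamard manifold carries a smooth convex function with a unique minimizer that is convex in no chart (Theorem 5.2).

Result **c** can be read as a version, for a single function, of Beltrami's theorem on metrics whose geodesics can be straightened.

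Section 2 collects some facts on metrics and convex functions. Section 3 passes from local metrics to Hadamard metrics and proves the criterion. Section 4 establishes the threshold $5/6$. Section 5 treats a prescribed manifold, first in the quasiconvex case and then in the convex case, and gives examples. Section 6 concludes.

## 2 Some Basic Facts on Metrics and Convex Functions

Functions, metrics and charts are $C^\infty$, and $n\ge2$. Standard Riemannian geometry is used as in [14]. The letters $c,C$ denote positive constants that may change from line to line.

In coordinates, $D$ is the ordinary derivative and $\Gamma(p)(V,W)$ is the Christoffel form of the metric $g$. The Hessian and the curvature tensor are

$$\nabla^2f(V,V)=D^2f(V,V)-Df(\Gamma(V,V)),\tag{2.1}$$

$$R(X,Y)Z=D_X\Gamma(Y,Z)-D_Y\Gamma(X,Z)+\Gamma(X,\Gamma(Y,Z))-\Gamma(Y,\Gamma(X,Z)).\tag{2.2}$$

A function is convex, or quasiconvex, if it is so along geodesics. A property holds *near* $o$ if it holds on a small geodesic ball around $o$. A function is convex, or quasiconvex, *in a chart* if it is so near its minimizer for some flat metric.

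Convexity is equivalent to $\nabla^2f\ge0$. A quasiconvex function has no strict local maximum along a geodesic, so it satisfies

$$Df(V)=0\ \Longrightarrow\ \nabla^2f(V,V)\ge0.\tag{2.3}$$

**Definition 2.1** *The function $f$ has* curved levels *near a strict local minimizer $o$ if, at all points $p\ne o$ near $o$, we have $Df\neq0$ and the inequality in (2.3) is strict for $V\ne0$.*

Such a function is quasiconvex near $o$, because it has no interior maximum along a nonconstant geodesic.

We use the following assumptions.

**Assumption A.** $f$ has compact sublevel sets and exactly one critical point $o$. We normalize $f(o)=0$.

**Assumption B.** For some $m\geq 2$, we have $f\ge c\,d(\cdot,o)^m$ near $o$.

A convex function with a unique minimizer on a Hadamard manifold satisfies Assumption A. The *Łojasiewicz property with exponent* $\theta<1$ is the inequality $f^\theta\le C\|\operatorname{grad}f\|$ near $o$. It holds for all polynomials [1]. Under Assumption A it bounds the length of the gradient curve from $p$ to $o$ by $Cf(p)^{1-\theta}$, and so gives Assumption B with $m=1/(1-\theta)$. For convex functions the converse holds too, because $f\le d(\cdot,o)\|\operatorname{grad}f\|$.

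The first lemma imitates the hyperboloid model of hyperbolic space.

**Lemma 2.1** *Let $Du(o)=0$, $\nabla^2u(o)=g$ and $\Lambda>0$. Near $o$, the tensor $\tilde g=g-\Lambda\,du\otimes du$ is a metric, and*

$$\tilde\nabla^2f=\nabla^2f+\frac{\Lambda\,Df(\operatorname{grad}u)}{1-\Lambda\|\operatorname{grad}u\|^2}\,\nabla^2u.\tag{2.4}$$

*Its sectional curvatures at $o$ are those of $g$ minus $\Lambda$.*

**Proof.** Put $S=\tilde\Gamma-\Gamma$. The Koszul formula gives $\tilde g(S(V,W),Z)=-\Lambda\nabla^2u(V,W)Du(Z)$. Hence

$$S=-\frac{\Lambda\,\nabla^2u\otimes\operatorname{grad}u}{1-\Lambda\|\operatorname{grad}u\|^2},$$

which proves (2.4). In coordinates centered at $o$ we have $S(p)(V,W)=-\Lambda g(V,W)p+O(|p|^2)$. The last assertion now follows from (2.2). ■

**Lemma 2.2** *Let $g,g'$ be metrics near $0\in\mathbb R^n$, with $\Gamma(0)=0$, and put $S=\Gamma'-\Gamma$.*

**a.** *If $f$ is quasiconvex for $g'$ and $Df(V)=0$, then*

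$$Df(S(V,V))\le\nabla^2f(V,V).\tag{2.5}$$

*If $f$ is convex for $g'$, this holds for every $V$.*

**b.** *Let $\ell$ be a linear form with kernel $H$, and suppose that $\ell\circ S(0)$ vanishes on $H\times H$. Then, at $0$ and for $X,Y,Z\in H$,*

$$\ell(R'(X,Y)Z)=\ell(R(X,Y)Z)+\ell\big(D_XS(Y,Z)-D_YS(X,Z)\big).\tag{2.6}$$

*The left side is zero if $g'$ has constant curvature.*

**Proof.** Item a follows from (2.1) and (2.3). In item b, $S(0)$ maps $H\times H$ into $H$, so $\ell$ annihilates the quadratic terms of (2.2). In constant curvature, $R'(X,Y)Z$ is a combination of $X$ and $Y$. ■

We also use the radial change of variables $\Phi(x)=(1+\Lambda|x|^2)x$. With $X=\Phi(x)$ and $V=D\Phi(x)v=(1+\Lambda|x|^2)v+2\Lambda\langle x,v\rangle x$, it satisfies

$$D^2(f\circ\Phi)(v,v)=D^2f_X(V,V)+2\Lambda|v|^2Df_X(x)+4\Lambda\langle x,v\rangle Df_X(v).\tag{2.7}$$

## 3 Existence of a Convexifying Hadamard Metric

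### 3.1 From Local to Global Metrics

**Lemma 3.1** *A metric with negative sectional curvatures at $0\in\mathbb R^n$ agrees near $0$ with a Hadamard metric on $\mathbb R^n$.*

**Proof.** Extend it to a metric $g$ that is Euclidean outside a compact set, and put $\rho=|x|^2$. Choose $\epsilon>0$ so that $K<0$ and $\nabla^2\rho>0$ on $\{\rho\le2\epsilon\}$, where $K$ is the sectional curvature. Let $\phi(0)=0$ and $\phi'(t)=L\chi(t)e^{Lt}$, where $\chi$ is nondecreasing, zero on $[0,\epsilon]$ and one on $[2\epsilon,\infty)$.

The metric $\tilde g=e^{2\phi(\rho)}g$ is complete. For $g$-orthonormal $X,Y$, put $a=(X\rho)^2+(Y\rho)^2\le\|\operatorname{grad}\rho\|^2$. The conformal change formula reads

$$e^{2\phi}\tilde K=K-\phi'\big(\nabla^2\rho(X,X)+\nabla^2\rho(Y,Y)\big)-\phi''a-\phi'^2\big(\|\operatorname{grad}\rho\|^2-a\big).$$

This is negative on $\{\rho\le2\epsilon\}$. Elsewhere $\phi'\ge L$ and $\phi''\ge L\phi'$, so it is at most $C+\phi'(C-cL)$. This is negative for large $L$. ■

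**Lemma 3.2** *Let $w\ge0$ be convex on a ball $B(o,\rho)$ of a Hadamard manifold $N$, with a nonempty zero set contained in $B(o,\rho/4)$. There is a convex function on $N$ with compact sublevel sets and the same zero set, which equals $w$ on $B(o,\rho/3)$.*

**Proof.** Let $\chi\geq0$ be supported in $B(o,\rho)$ and equal to one on $B(o,\rho/2)$. Let $\phi$ vanish on $[0,\rho/3]$, with $\phi',\phi''>0$ afterwards. The function $\phi(d(\cdot,o))$ is convex, and its Hessian is positive definite where $d(\cdot,o)>\rho/3$. Hence $\chi w+L\phi(d(\cdot,o))$ works for large $L$. ■

The next proof extends a local diffeomorphism along gradient curves. This is a standard device, used for related purposes in [3, 9].

**Proposition 3.1** *Let $f$ satisfy Assumption A on a manifold $M$. Let $N$ be a Hadamard manifold and $\psi$ a local diffeomorphism sending $o'\in N$ to $o$. If $f\circ\psi$ is convex near $o'$, there is a diffeomorphism $\Psi:N\to M$, equal to $\psi$ near $o'$, such that $f\circ\Psi$ is convex. If $f\circ\psi$ has curved levels near $o'$, the same holds with $f\circ\Psi$ quasiconvex.*

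**Proof.** We first extend $h=f\circ\psi$ to a function $\tilde h$ on $N$ that satisfies Assumption A and is convex or quasiconvex, respectively. In the convex case this is Lemma 3.2.

In the other case, let $h$ have curved levels on $\bar B(o',\rho)$, and choose $t_0>0$ with $\{h\le t_0\}\subset B(o',\rho/4)$. By compactness, $\nabla^2h+L\,dh\otimes dh>0$ on $\{h\ge t_0\}$ for some $L>0$. Let $\phi=0$ up to $t_0$ and $\phi'(t)=\exp(Lt-1/(t-t_0))$ afterwards. Then $\phi\circ h$ is convex, and Lemma 3.2 extends it to a function $w$. Take $\tilde h=h$ on $B(o',\rho/3)$ and $\tilde h=\phi^{-1}\circ w$ where $w>0$.

For small $\epsilon$, the map $\psi$ sends $\{\tilde h\le2\epsilon\}$ onto $\{f\le2\epsilon\}$. Give $M$ a metric that makes it an isometry there. The flow of $\operatorname{grad}f/\|\operatorname{grad}f\|^2$ identifies $\{f\ge\epsilon\}$ with $\{f=\epsilon\}\times[\epsilon,\infty)$, and likewise for $\tilde h$. These identifications extend $\psi$ to a diffeomorphism $\Psi$ with $f\circ\Psi=\tilde h$. ■

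### 3.2 A Finite Criterion

A *polynomial metric of degree at most $m$* is a symmetric matrix $G(x)$ of polynomials of degree at most $m$, with $G(o)$ positive definite.

**Theorem 3.1** *Let $f:\mathbb R^n\to\mathbb R$ satisfy Assumptions A and B, with $m$ an integer. Let $T$ be its Taylor polynomial of degree $m+2$ at $o$.*

**a.** *$f$ is convex for some Hadamard metric on $\mathbb R^n$ if and only if $T$ is convex near $o$ for a polynomial metric of degree at most $m$.*

**b.** *$f$ is quasiconvex for some Hadamard metric on $\mathbb R^n$ if and only if $f$ has curved levels near $o$ for a polynomial metric of degree at most $m$.*

**Proof.** Take $o=0$. We apply Lemma 2.1 with $u=d^2(\cdot,0)/2$, for which $\operatorname{grad}u(x)=-\exp_x^{-1}0$.

**a.** Let $f$ be convex near $0$ for $g$. Then $Df(\operatorname{grad}u)\ge f$, so (2.4) gives

$$\tilde\nabla^2f(v,v)\ge c|x|^m|v|^2\tag{3.1}$$

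near $0$. Let $G$ be the Taylor polynomial of degree $m$ of $\tilde g$. The two Christoffel forms differ by $O(|x|^m)$, and $Df=O(|x|)$. Hence the $G$-Hessian of $T$ is $\tilde\nabla^2f+O(|x|^{m+1})$, which is nonnegative near $0$.

Conversely, let $T$ be convex near $0$ for $G$. Since $T$ also satisfies Assumption B, Lemma 2.1 with large $\Lambda$ gives a metric, negatively curved at $0$, for which $T$ satisfies (3.1). The Hessians of $f$ and $T$ differ by $O(|x|^{m+1})$, so $f$ is convex near $0$ for this metric. Apply Lemma 3.1 and Proposition 3.1, and transport the Hadamard metric by $\Psi$.

**b.** Let $f$ be quasiconvex near $0$ for $g$. Since $f(z)\le C|z|^2$, the set $\{f\le f(x)\}$ contains a ball around $0$ of radius $c|x|^{m/2}$. For $z$ in this ball we have $Df_x(\exp_x^{-1}z)\le0$. The vectors $\exp_x^{-1}z$ cover a ball of comparable radius around $-\operatorname{grad}u(x)$. Therefore

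$$Df(\operatorname{grad}u)\ge c|x|^{m/2}|Df|.$$

Define $G$ as before. By (2.3) and (2.4), on unit vectors of $\ker Df$ the $G$-Hessian of $f$ is at least $(c|x|^{m/2}-C|x|^m)|Df|$. This is positive for small $x\ne0$.

Conversely, curved levels imply $Df(\operatorname{grad}u)\ge0$, so Lemma 2.1 preserves them. We conclude as in item a. ■

**Corollary 3.1** *There is an algorithm that decides whether a polynomial with rational coefficients and a unique minimizer is convex for some Hadamard metric. For such polynomials satisfying Assumption A, the same holds for quasiconvexity.*

**Proof.** We use Tarski's decision procedure for the real numbers [1]. First test Assumption A, which is necessary for convexity. Then test Assumption B for $m=2,3,\dots$ until it holds. This search ends by the Łojasiewicz property. For the resulting $m$, the conditions of Theorem 3.1 are first-order sentences, because the Christoffel symbols are rational in $x$ and in the finitely many coefficients of $G$. ■

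## 4 The Łojasiewicz Threshold

### 4.1 Exponents Below 5/6

**Theorem 4.1** *Let $f$ be convex on a Hadamard manifold $M$, with a unique minimizer and Łojasiewicz exponent $\theta<5/6$. There is a diffeomorphism $\Psi:\mathbb R^n\to M$ such that $f\circ\Psi$ is convex in the ordinary sense.*

**Proof.** By Proposition 3.1 it suffices to find a chart in which $f$ is convex. The splitting lemma [8] gives coordinates $(x,z)$ with $f=h(x)+|z|^2$ and $D^2h(0)=0$. If there are no variables $x$, we are done.

Since $h\ge0$, we have $h=P+O(|x|^5)$ with $P$ a nonnegative quartic form. If $P(e)=0$ for some $e\ne0$, nonnegativity forces $h(te)=O(t^6)$. This contradicts Assumption B with $m<6$. Thus $P(x)\ge c|x|^4$.

On $\{z=0\}$, convexity gives $D^2h(v,v)\ge Dh(\gamma(v,v))$, where $\gamma$ is the $x$-component of $\Gamma$ on $x$-directions. A quadratic change of $x$ makes $\gamma(0)=0$. Hence, for some $C_0$,

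$$Q:=D^2h+C_0|x|^4I\ge0.$$

Apply (2.7) to $h$. In what follows, the constants in $O(\cdot)$ may depend on $\Lambda$. Euler's identity gives $3Dh_X(V)=Q_X(X,V)+O(|x|^4|v|)$. Since $Q_X(X,X)=O(|x|^4)$, the Cauchy–Schwarz inequality yields

$$|Dh_X(v)|\le C|x|^2Q_X(V,V)^{1/2}+O(|x|^4|v|).$$

By Young's inequality, the last term of (2.7) is then at least $-Q_X(V,V)-O(|x|^5|v|^2)$. Therefore

$$D^2(h\circ\Phi)(v,v)\ge\big(8\Lambda P(x)-C_0|x|^4-O(|x|^5)\big)|v|^2.$$

For large $\Lambda$ this is nonnegative near $0$, so $h(\Phi(x))+|z|^2$ is convex there. ■

### 4.2 A Polynomial with Exponent 5/6

Write $p=(x_1,x_2,x_3;y_1,y_2)\in\mathbb R^5$ and $w=\big(x_2(x_3-y_1),\,x_1x_3\big)$. Define

$$f=y_1^4+(y_2^2+|w|^2)^2+(x_1^2+x_3^2+y_1^2)^3+(x_2^2+x_3^2+y_1^2)^3+4x_1x_2x_3y_1^2y_2.\tag{4.1}$$

**Theorem 4.2** *For all large $B$, the polynomial $F=f+B|p|^{10}$ has the unique minimizer $0$, has Łojasiewicz exponent $5/6$, and is convex for a Hadamard metric on $\mathbb R^5$. It is not quasiconvex near $0$ for any metric of constant curvature. In particular, it is quasiconvex in no chart.*

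**Proof.** *The metric.* Put $t=(|x|^6+|y|^4)^{1/12}$, so that $|x|\le t^2$ and $|y|\le t^3$. Near $0$,

$$f\ge ct^{12},\qquad Df_p(p)\ge ct^{12},\qquad D_xf=O(t^{10}),\qquad D_yf=4(y_1^3,y_2^3)+O(t^{11}).\tag{4.2}$$

Let $Jy=(y_2,-y_1)$ and

$$g=|dx|^2+|dy+x_2\,dx_1\,Jy|^2.$$

For a unit vector $V=(\dot x,\dot y)$, the Euler–Lagrange equations give $\Gamma^x(V,V)=O(|p|)$ and

$$\Gamma^y(V,V)=2x_2\dot x_1J\dot y+O(|y|).\tag{4.3}$$

Consequently

$$Df(\Gamma(V,V))=8x_2\dot x_1(y_1^3\dot y_2-y_2^3\dot y_1)+O(t^{12}).\tag{4.4}$$

*The Hessian.* Dots denote derivatives along the straight line with direction $V$. Put

$$\mathcal G=y_1^2\dot y_1^2+(y_2^2+|w|^2)(\dot y_2^2+|\dot w|^2)+\sum_{l=1}^2(x_l^2+x_3^2+y_1^2)^2(\dot x_l^2+\dot x_3^2+\dot y_1^2),$$

and let $\mathcal E=\sqrt{\mathcal G}+t^6$ and $\mathcal M=t^3\sqrt{\mathcal E}$. Thus $t^6\le\mathcal M\le\mathcal E$. If $a,b\in\{x_1,x_2,x_3,y_1\}$ and $\{a,b\}\ne\{x_1,x_2\}$, then

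$$a^2|\dot b|\le\mathcal E,\qquad t^3|a\dot b|\le\mathcal M.\tag{4.5}$$

The second derivative of the first four terms of (4.1) is a quantity between $4\mathcal G$ and $C\mathcal G$, plus $4(y_2^2+|w|^2)\langle w,\ddot w\rangle$. Here $y_2^2+|w|^2=O(t^6)$ and

$$\langle w,\ddot w\rangle=2(x_2\dot x_2)(x_3-y_1)(\dot x_3-\dot y_1)+2(x_1\dot x_1)(x_3\dot x_3).$$

So this extra term is $O(\mathcal M^2)$ by (4.5).

For the last term of (4.1), put $\mu=x_1x_2x_3$. Then

$$(y_1^2y_2\mu)^{\cdot\cdot}=2y_2\mu\dot y_1^2+4y_1\dot y_1(\mu\dot y_2+y_2\dot\mu)+y_1^2y_2\ddot\mu+2y_1^2\dot y_2\dot\mu.$$

We estimate the four summands in order.

- The first is $2(x_1x_2\dot y_1)(y_2x_3\dot y_1)=O(\mathcal{EM})$.
- The second is $O(\mathcal Et^6)$, since $|y_1\dot y_1|\le\mathcal E$.
- The third is $O(t^6\mathcal M)$, since each term of $\ddot\mu$ contains one of $x_3\dot x_1$, $x_2\dot x_3$, $x_1\dot x_3$.
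- The fourth is $2y_1^3x_2\dot x_1\dot y_2+O(t^6\mathcal E)$. Indeed, $\dot\mu=y_1x_2\dot x_1+w_1\dot x_1+w_2\dot x_2+x_1x_2\dot x_3$, and both $|w||\dot y_2|$ and $|x_1x_2\dot x_3|$ are at most $\mathcal E$.

After multiplication by $4$, the explicit part of the fourth summand cancels the first term of (4.4). The second term of (4.4) is $O(t^6\mathcal M)$. All errors are therefore $O(\mathcal{EM})$, and by Young's inequality their sum is at most $\mathcal G+Ct^{12}$. We obtain

$$-Ct^{12}\le\nabla^2f(V,V)\le C(\mathcal G+t^{12}).\tag{4.6}$$

*Convexity.* For $u=|p|^2/2$ we have $\operatorname{grad}u=(x;\,y-x_1x_2Jy)$. Hence $Df(\operatorname{grad}u)\ge ct^{12}$ by (4.2). By (4.6) and Lemma 2.1 with large $\Lambda$, the function $f$ is convex near $0$ for a metric that is negatively curved at $0$. So is $F=f+B(2u)^5$.

Since $\deg f=8$, for large $B$ the polynomial $F$ is coercive and $DF_p(p)>0$ for all $p\ne0$. Thus it satisfies Assumption A, and Lemma 3.1 and Proposition 3.1 give the Hadamard metric. Assumption B holds with $m=6$ and with no smaller $m$, so the exponent is $5/6$.

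*The obstruction.* Suppose that $F$ is quasiconvex near $0$ for $g'$. We use Lemma 2.2 with $\ell=dy_1$ and $H=\ker\ell$. Let $r\downarrow0$ and $s=\pm r^{5/4}$, and consider three families of points and unit vectors:

$$\begin{array}{ll}
p=(0,0,0;s,0),& V\in H,\\
p=(r,0,0;s,0),& V\in\operatorname{span}(\partial_{x_2},\partial_{y_2}),\\
p=(0,r,s;s,0),& V\in\operatorname{span}(\partial_{x_1},\partial_{y_2}).
\end{array}$$

In each family, $w=0$, $DF(V)=0$, $\mathcal G+t^{12}=O(s^4)$ and $DF=4s^3\ell+O(s^4)$. The Hessian of $B|p|^{10}$ is $O(r^8)$. Hence (2.5) and (4.6) give

$$\operatorname{sign}(s)\,\ell(S(p)(V,V))\le C|s|=o(r).$$

Use both signs of $s$, and polarize in $V$. The first family shows that $\ell\circ S(0)$ vanishes on $H\times H$. The other two then show that

$$\ell(D_{x_1}S(\partial_{x_2},\partial_{y_2}))=\ell(D_{x_2}S(\partial_{x_1},\partial_{y_2}))=0$$

at the origin. By (2.6) and (4.3),

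$$\ell(R'(\partial_{x_1},\partial_{x_2})\partial_{y_2})=\ell(R(\partial_{x_1},\partial_{x_2})\partial_{y_2})=-1.$$

So $g'$ does not have constant curvature. ■

## 5 Convex Functions on a Prescribed Hadamard Manifold

In Theorem 4.2 the metric was designed together with the function. We now fix the manifold and construct a polynomial that records part of its curvature tensor.

### 5.1 Polynomials that Determine Curvature

Let $k=n-1\ge2$. Choose pairs $(e_a,v_a)$, $a=1,\dots,L$, of linearly independent unit vectors in $\mathbb R^k$ such that

$$\text{the tensors } e_a\otimes v_a\otimes v_a \text{ span } \mathbb R^k\otimes\operatorname{Sym}^2\mathbb R^k.\tag{5.1}$$

This is possible because independent pairs are dense among all pairs. The tensors $v_a\otimes v_a$ then span $\operatorname{Sym}^2\mathbb R^k$. Choose linear forms with

$$\xi_a(e_a)=\nu_a(v_a)=1,\qquad \xi_a(v_a)=\nu_a(e_a)=0,$$

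and let $\operatorname{pr}_a$ be the orthogonal projection onto $v_a^\perp$.

**Lemma 5.1** *There are points $x_a=r_ae_a$, with $0<r_1<\dots<r_L$, and a polynomial $q=q_4+q_8+\dots+q_{4d}$, with $q_j$ homogeneous of degree $j$ and $d>4L$, such that:*

**i.** *$Dq(x_a)v_a=0$ and $D^2q(x_a)v_a=0$.*

**ii.** *$D^2q$ is positive definite outside $\{0,\pm x_1,\dots,\pm x_L\}$. For unit $\eta$, the value $D^2q(x)(\eta,\eta)$ is at least $c|x|^2$ near $0$, and at least $c(|x\mp x_a|^2+|\operatorname{pr}_a\eta|^2)$ near $\pm x_a$.*

**iii.** *$q_{4d}$ is a positive multiple of $|x|^{4d}$, and $q_{4d-4}>0$ outside the origin.*

**Proof.** *A smooth model.* Put $\ell_a=\lambda_a(\xi_a-r_a/2)$. Choose $r_a$ and then $\lambda_a>0$ successively, so large that $\ell_a(\pm x_b)<0$ and $\ell_a(x_a)>\ell_b(\pm x_a)$ for $b<a$. For small $\delta>0$ put

$$u_0(x)=\delta|x|^4,\qquad u_a(x)=\ell_a(x)+\delta|\operatorname{pr}_a(x-x_a)|^2+\delta|x-x_a|^4.$$

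Among the functions $u_0(x)$ and $u_a(\pm x)$, the strictly largest one is $u_0$ at $0$ and $u_a(\pm x)$ at $\pm x_a$.

Let $\bar q$ be their regularized maximum [5, Lemma I.5.18], obtained by convolving the function $\max$ with a symmetric mollifier of small support. It is smooth and even, and it equals the largest function near each of these points. Its Hessian dominates a convex combination of their Hessians. So $\bar q$ satisfies i and ii.

*Approximation on a ball.* The map $\pi(x)=x^{\otimes4}$ is proper and embeds $(\mathbb R^k\setminus\{0\})/\pm$. Moreover $|x|^4$ is linear in $\pi(x)$. Hence $\bar q=\Theta\circ\pi$ with $\Theta$ smooth.

Given $\rho>r_L$, Weierstrass approximation and Hermite interpolation give a polynomial $\Theta_1$ that is arbitrarily $C^4$-close to $\Theta$ near $\pi(\{|x|\le3\rho\})$ and has the same 3-jets at $0$ and at each $\pi(x_a)$. Put $q^1=\Theta_1\circ\pi$. On this ball, the Hessian of $q^1-\bar q$ is bounded by an arbitrarily small multiple of the squared distance to $\{0,\pm x_1,\dots,\pm x_L\}$. Thus $q^1$ satisfies i and ii there. All its degrees are positive multiples of $4$.

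*Correction at infinity.* Let

$$\Pi(x)=(b+|x|^4)\prod_a|\pi(x)-\pi(x_a)|^4,\qquad T_N(x)=\big(|x|/(2\rho)\big)^{4N}\,\Pi(x).$$

The leading part of $\Pi$ is $|x|^{16L+4}$, and the next part is positive if $b>4\sum_a r_a^4$.

The function $\omega=\log(\Pi/|x|^{16L+4})$ satisfies $|x||D\omega|+|x|^2|D^2\omega|\to0$ at infinity. Before choosing $q^1$, fix $\rho$ so that this quantity is at most $1/2$ for $|x|\ge\rho$. The identity

$$D^2T_N/T_N=(D\log T_N)^2+D^2\log T_N$$

then gives $D^2T_N\ge T_N|x|^{-2}I$ for $|x|\ge\rho$. For large $N$ this dominates $|D^2q^1|$ on $|x|\ge3\rho$. On $|x|\le\rho$, the polynomial $T_N$ tends to zero in $C^4$ and has zero 3-jets at $0$ and $\pm x_a$. So $q=q^1+T_N$ works for large $N$. ■

For $(x,y)\in\mathbb R^k\times\mathbb R$ define

$$P(x,y)=By^{2d}+\sum_{j=1}^dy^{2d-2j}q_{4j}(x).$$

It is even in $x$ and in $y$, and satisfies $P(tx,t^2y)=t^{4d}P(x,y)$. For $B>0$ it is positive outside the origin.

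Let $\Sigma=\{|x|^4+y^2=1\}$. Let $\mathcal Z\subset\Sigma\times S^{k-1}$ consist of the pairs $((x,y),\eta)$ for which either $x=0$, or $x=\pm\sqrt{|y|}\,x_a$ and $\eta=\pm v_a$ for some $a$, with independent signs. For $p\in\Sigma$ and $\eta\neq0$ put

$$\Delta=|\eta|\operatorname{dist}\big((p,\eta/|\eta|),\mathcal Z\big),$$

and put $\Delta=0$ if $\eta=0$.

**Lemma 5.2** *For large $B$, we have $P_y(x_a,1)>0$ for every $a$. Moreover, on $\Sigma$ and for $W=(\eta,\zeta)$,*

$$D^2P(W,W)\ge c(\Delta^2+\zeta^2).\tag{5.2}$$

**Proof.** The first claim is clear. For $y\ne0$ we have $D_x^2P=|y|^{2d-1}D^2q(x/\sqrt{|y|})$. So items ii and iii give $D_x^2P(\eta,\eta)\ge c\Delta^2$.

Differentiate the identity $\langle x,D_xP\rangle+2yP_y=4dP$ in the direction $\eta$. By item i, the mixed derivative $D_xP_y(\eta)$ vanishes on $\mathcal Z$, so it is $O(\Delta)$. Neither estimate depends on $B$.

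By item iii, $D^2P$ is uniformly positive definite on a strip $|y|\le y_0$ of $\Sigma$, for all $B\ge0$. Outside the strip, $P_{yy}\to\infty$ uniformly as $B\to\infty$, and this absorbs the mixed term. ■

**Proposition 5.1** *Let $M$ be a Hadamard manifold of dimension $n\ge3$. Take normal coordinates $(x,y)$ at any point, and let $H=\ker dy$. There is a polynomial $F$, satisfying Assumption A with $o=0$ and convex near $0$ for the metric of $M$, with the following property. If $F$ is quasiconvex near $0$ for a metric $g'$, then at $0$*

$$dy(R'(X,Y)Z)=dy(R(X,Y)Z)\qquad\text{for all }X,Y,Z\in H.\tag{5.3}$$

**Proof.** *Construction.* Let $A(x)(\eta,\eta)$ be the part of $\Gamma^y(x,0)((\eta,0),(\eta,0))$ that is linear in $x$. Put

$$h(x)=\sum_ac_a\,\xi_a(x)\nu_a(x)^2\prod_{b\ne a}(|x|^4-r_b^4)^3.$$

The value $D^2h(x_a)(v_a,v_a)$ is a nonzero multiple of $c_a$. Choose $c_a$ so that it equals $P_y(x_a,1)A(x_a)(v_a,v_a)$.

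The homogeneous parts of $h$ have degrees $4j+3$ with $j<d$. Hence

$$P_1(x,y)=\sum_jy^{2d-1-2j}h_{4j+3}(x)$$

is a polynomial, odd in $x$ and in $y$, with $P_1(tx,t^2y)=t^{4d+1}P_1(x,y)$. Define

$$E(W,W)=D^2P_1(W,W)-P_y\,A(x)(\eta,\eta).$$

By parity and homogeneity, $E$ vanishes on $\mathcal Z$ when $\zeta=0$. So on $\Sigma$,

$$|E(W,W)|\le C(\Delta|\eta|+|\zeta||\eta|+\zeta^2).\tag{5.4}$$

Also put $P_2=|x|^2P$. Then

$$D^2P_2(W,W)=2|\eta|^2P+4\langle x,\eta\rangle DP(W)+|x|^2D^2P(W,W).$$

By item i we have $DP(W)=O(\Delta+|\zeta|)$, and so

$$D^2P_2(W,W)\ge c|\eta|^2-C(\Delta^2+\zeta^2).\tag{5.5}$$

*Convexity.* Let $f=P+P_1+\Lambda P_2$ with $\Lambda\ge1$. For small $t>0$, evaluate at the point $(tx,t^2y)$ on the vector $V=(t\eta,t^2\zeta)$. There

$$\Gamma^x(V,V)=O(t^3|W|^2),\qquad \Gamma^y(V,V)=t^3A(x)(\eta,\eta)+O(t^4|W|^2).$$

Therefore, uniformly for $(x,y)$ in a compact set,

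$$t^{-4d}\nabla^2f(V,V)=\big(D^2P+tE+\Lambda t^2D^2P_2\big)(W,W)+O\big((t^2+\Lambda t^3)|W|^2\big),\tag{5.6}$$

with a constant independent of $\Lambda$.

By (5.2), (5.4), (5.5) and Young's inequality, for $(x,y)\in\Sigma$ this is at least

$$(c-Ct-C\Lambda t^2)(\Delta^2+\zeta^2)+t^2(c\Lambda-C-C\Lambda t)|\eta|^2.$$

Fix $\Lambda$ large. The expression is then nonnegative for small $t$, so $f$ is convex near $0$. It is also positive on a punctured neighborhood of $0$.

Put $F=f+B'|p|^{4d+4}$, where $p=(x,y)$. The added term is convex, because $|p|$ is the distance to $0$. For large $B'$, the polynomial $F$ is coercive and $DF_p(p)>0$ for $p\ne0$. Thus $F$ satisfies Assumption A. It also satisfies (5.6), with a new constant.

*The obstruction.* Suppose that $F$ is quasiconvex for $g'$, and put $S=\Gamma'-\Gamma$. We identify $\mathbb R^k$ with $H$. For signs $\sigma,\tau=\pm1$, consider the point $(\sigma tx_a,\tau t^2)$. With $b_a=P_y(x_a,1)>0$, at this point

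$$F_y=t^{4d-2}(\tau b_a+O(t)),\qquad D_xF=t^{4d-1}(\sigma Dq(x_a)+O(t)).$$

Since $Dq(x_a)v_a=0$, there is a vector $V=(tv_a,t^2\zeta)$ with $DF(V)=0$ and $\zeta=O(t)$. At $(\sigma x_a,\tau)$, the vector $(v_a,0)$ lies in the kernel of $D^2P$, and $E$ vanishes on it. So (5.6) gives $\nabla^2F(V,V)=O(t^{4d+2})$. By (2.5),

$$DF(S(V,V))\le Ct^{4d+2}.$$

At order $t^{4d}$ this says that $\tau b_aS^y(0)(v_a,v_a)\le0$ for both signs $\tau$. By (5.1), $S^y(0)$ vanishes on $H\times H$. At order $t^{4d+1}$ it then says

$$\sigma\tau\,b_aD_{x_a}S^y(0)(v_a,v_a)+\sigma Dq(x_a)\big(S^x(0)(v_a,v_a)\big)\le0.$$

Adding the inequalities for $(\sigma,\tau)$ and $(-\sigma,-\tau)$ removes the second term. Since $\sigma\tau$ takes both signs, $D_{x_a}S^y(0)(v_a,v_a)=0$. By (5.1), $D_XS^y(0)(Y,Z)=0$ for all $X,Y,Z\in H$. Now (2.6) gives (5.3). ■

### 5.2 The Quasiconvex Case

**Theorem 5.1** *For a Hadamard manifold $M$ of dimension $n\geq2$, the following statements are equivalent.*

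**a.** *$n=2$, or $M$ has constant sectional curvature.*

**b.** *For every convex function $f$ on $M$ with a unique minimizer, there is a diffeomorphism $\Psi:\mathbb R^n\to M$ such that $f\circ\Psi$ is quasiconvex in the ordinary sense.*

**c.** *Every polynomial on $\mathbb R^n$ that has a unique minimizer, and is convex for a metric isometric to that of $M$, is quasiconvex in some chart.*

**Proof.** *a implies b.* We claim that there is a chart centered at the minimizer in which $Df_x(x)>0$ for $x\ne0$, and

$$Df_x(v)=0\ \Longrightarrow\ D^2f_x(v,v)\ge-C\,Df_x(x)|v|^2.\tag{5.7}$$

In constant curvature, take Euclidean or Klein coordinates. Geodesics are straight lines there, so the claim holds with $C=0$.

For $n=2$, take normal coordinates, in which $Df_x(x)\ge f(x)$. Let $v$ be a unit vector. The Lipschitz function $x\mapsto\det(v,\Gamma(x)(v,v))$ vanishes on $\mathbb Rv$, so it is $O(|\det(v,x)|)$. If $Df_x(v)=0$, then $Df_x$ is a multiple of $\det(v,\cdot)$. Hence $|Df_x(\Gamma(v,v))|\le C\,Df_x(x)$, and (5.7) follows from (2.1).

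Now apply (2.7). If $Df_X(V)=0$, then $Df_X(v)=O(|x||v|)\,Df_X(x)$. Therefore, as $x\to0$,

$$D^2(f\circ\Phi)(v,v)\ge(2\Lambda-C-o(1))\,Df_X(x)|v|^2.$$

For large $\Lambda$, the function $f\circ\Phi$ has curved levels in the Euclidean metric. Proposition 3.1 gives $\Psi$.

*b implies c.* This is immediate.

*c implies a.* Let $n\ge3$, and suppose that the curvature is not constant. Then at some point there are orthonormal vectors $X,Y,e$ with $\langle R(X,Y)Y,e\rangle\ne0$. Indeed, otherwise each operator $R(\cdot,Y)Y$ would be scalar on $Y^\perp$. The sectional curvature would then depend only on the point, and would be constant by Schur's lemma.

Apply Proposition 5.1 with $H=e^\perp$. By Proposition 3.1, $F$ is convex on $\mathbb R^n$ for a metric isometric to that of $M$. By (5.3), it is not quasiconvex near $0$ for any metric of constant curvature. ■

**Corollary 5.1** *For every $n\ge6$ there is a polynomial on $\mathbb R^n$, with a unique minimizer, that is convex for a Hadamard metric but is not quasiconvex near its minimizer for any locally symmetric metric.*

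**Proof.** Let $\mathcal B$ be the space of trilinear forms on $H$ that are skew in the first two arguments and satisfy the first Bianchi identity. Its dimension is

$$k\binom k2-\binom k3=\frac{k(k^2-1)}3,$$

which exceeds $n^2$ when $n\ge6$.

By Cartan's classification [10], there are finitely many local symmetric geometries in dimension $n$, up to rescaling their factors. Such rescalings do not change the connection. Their curvature tensors, in all possible coordinates, therefore form finitely many $GL_n$-orbits. The image of these orbits under $R\mapsto dy\circ R|_{H^3}$ has measure zero in $\mathcal B$. Choose $b\in\mathcal B$ outside this image.

Define an algebraic curvature tensor on Euclidean $\mathbb R^n$ whose components with exactly one index $y$ are given by $b$, the others being zero. Add a tensor of large negative constant curvature, which leaves $b$ unchanged. Every algebraic curvature tensor is the curvature of a metric at a point. By Lemma 3.1, this one occurs on a Hadamard manifold. Apply Propositions 5.1 and 3.1. ■

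### 5.3 The Convex Case

Without the Łojasiewicz property, a single convex function can also detect the sign of the curvature. We prescribe its derivatives along a rapidly converging sequence of points, in the spirit of the counterexamples of Bolte and Pauwels [2].

**Theorem 5.2** *Let $M$ be a Hadamard manifold and $o\in M$. There is a convex function $f$ on $M$, with unique minimizer $o$, such that every metric $g'$ making $f$ convex near $o$ satisfies $\operatorname{Ric}'\le\operatorname{Ric}$ at $o$. Consequently, all convex functions on $M$ with a unique minimizer are convex in some chart if and only if $M$ is flat.*

**Proof.** Use normal coordinates at $o$. Take a countable dense set of pairs $(e,\nu)$, where $e$ is a unit vector, $\nu$ is a unit covector and $\nu(e)>0$. List it as $(e_j,\nu_j)$, with each pair repeated infinitely often. For small $s_j>0$, put $p_j=s_je_j$ and $d_j=d(\cdot,p_j)$.

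The function $\ell_j=\nu_j\circ\exp_{p_j}^{-1}$ is in general not affine [11]. Its Hessian does vanish at $p_j$, so $\nabla^2\ell_j\ge-C_0d_j\,g$ on $\bar B(o,1)$, with $C_0$ independent of $j$. Since $\nabla^2d_j^2\ge2g$ and $\nabla^2d_j^4\ge4d_j^2g$, the function

$$u_j=\ell_j+s_j^2d_j^2+C_0^2s_j^{-2}d_j^4$$

is convex on this ball. Moreover $u_j(o)=-s_j\nu_j(e_j)+O(s_j^2)<0$.

Let $\phi_j$ be convex and nondecreasing, zero up to $u_j(o)/2$, and of slope one near $0$. Then $f_j=\phi_j\circ u_j$ is convex and vanishes near $o$. At $p_j$ it satisfies $Df_j=\nu_j$ and $\nabla^2f_j=2s_j^2g$.

Choose $s_j\to0$ successively, so that all earlier $f_i$ vanish near $p_j$. Then choose $\epsilon_j>0$ with

$$\epsilon_j\|f_j\|_{C^{j+1}}\le2^{-j}\min\{1,\epsilon_1s_1^2,\dots,\epsilon_{j-1}s_{j-1}^2\}.$$

The sum $f=\sum_j\epsilon_jf_j$ is smooth and convex. It vanishes only at $o$, since $u_j(p)\to\infty$ for $p\ne o$. Extend it to $M$ by Lemma 3.2. At $p_j$ we have

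$$Df=\epsilon_j(\nu_j+O(s_j^2)),\qquad\nabla^2f=O(\epsilon_js_j^2).$$

If $f$ is convex for $g'$, then (2.5) gives $\nu_j(S(p_j)(v,v))\le Cs_j^2|v|^2$ for large $j$ and every $v$. Passing to the limit along each pair gives first $S(0)=0$, and then

$$\nu(D_eS(0)(v,v))\le0\qquad\text{whenever }\nu(e)\ge0.$$

So the linear map $e\mapsto D_eS(0)(v,v)$ sends every vector to a nonpositive multiple of itself. It therefore equals $-\beta(v,v)I$ for a nonnegative quadratic form $\beta$. By (2.2),

$$R'(X,Y)Z=R(X,Y)Z-\beta(Y,Z)X+\beta(X,Z)Y,$$

and hence $\operatorname{Ric}'=\operatorname{Ric}-(n-1)\beta$.

If $M$ is not flat, choose $o$ where $\operatorname{Ric}$ has a negative direction. Then $g'$ cannot be flat. The converse is trivial. ■

### 5.4 Examples

**Example 5.1** The cone of $r\times r$ positive definite matrices, $r\ge2$, with the Hessian metric of $-\log\det$, has both flat and negatively curved planes. So does the second order cone of dimension at least three, with the Hessian metric of its logarithmic barrier. These are Examples 4.3 and 4.4 of [12].

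By Theorem 5.1, each carries a convex Łojasiewicz function with a unique minimizer that no change of variables makes quasiconvex. For this function, the method (1.2) has strongly convex subproblems, and it converges to the minimizer whenever $\sum_k1/\lambda_k=\infty$ [7].

**Example 5.2** On hyperbolic space, every convex function with a unique minimizer is quasiconvex in suitable global coordinates. By Theorem 5.2, some of these functions are convex in no chart.

## 6 Conclusion

For coercive Łojasiewicz functions with one critical point, the search for a convexifying Hadamard metric is a finite dimensional problem. A change of variables suffices when the exponent is below $5/6$, and can fail at $5/6$. Thus geodesic convexity is strictly more general than hidden convexity, even for a single coercive polynomial.

The obstructions found here come from the degeneracy of the minimizer. By Theorem 4.1 they disappear when any positive multiple of the squared distance to it is added. We have not treated nonsmooth functions or nonisolated minimizers. We also leave open whether the convex Łojasiewicz functions with a unique minimizer on surfaces and hyperbolic spaces are convex, and not only quasiconvex, in some chart.

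## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[2] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Mathematical Programming 195 (2022), 553–603.

[3] N. Boumal, C. Criscitiello and Q. Rebjock, Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972, 2026.

[4] J. X. da Cruz Neto, O. P. Ferreira, L. R. Lucambio Pérez and S. Z. Németh, Convex- and monotone-transformable mathematical programming problems and a proximal-like point method, Journal of Global Optimization 35 (2006), 53–69.

[5] J.-P. Demailly, *Complex Analytic and Differential Geometry*, online book, 2012.

[6] I. Fatkhullin, N. He and Y. Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.

[7] O. P. Ferreira and P. R. Oliveira, Proximal point algorithm on Riemannian manifolds, Optimization 51 (2002), 257–270.

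[8] D. Gromoll and W. Meyer, On differentiable functions with isolated critical points, Topology 8 (1969), 361–369.

[9] L. Grüne, E. D. Sontag and F. R. Wirth, Asymptotic stability equals exponential stability, and ISS equals finite energy gain — if you twist your eyes, Systems and Control Letters 38 (1999), 127–134.

[10] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, 1978.

[11] A. Kristály, C. Li, G. López-Acedo and A. Nicolae, What do 'convexities' imply on Hadamard manifolds?, Journal of Optimization Theory and Applications 170 (2016), 1068–1074.

[12] E. A. Papa Quiroz and P. R. Oliveira, Proximal point methods for functions involving Lojasiewicz, quasiconvex and convex properties on Hadamard manifolds, preprint, PESC-COPPE, Federal University of Rio de Janeiro.

[13] T. Rapcsák and T. Csendes, Nonlinear coordinate transformations for unconstrained optimization II. Theoretical background, Journal of Global Optimization 3 (1993), 359–375.

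[14] T. Sakai, *Riemannian Geometry*, American Mathematical Society, 1996.

[15] C. Udrişte, *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer, 1994.

[16] N. K. Vishnoi, Geodesic convex optimization: differentiation on manifolds, geodesics, and convexity, arXiv:1806.06373, 2018.

[17] Y. Wang and K. Ye, The sparseness of g-convex functions, arXiv:2409.14434, 2024.
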